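# The Lexicographic Simplex Variant under Imperfectly Random Signs: A Threshold at $2\min(m,d)$-wise Independence

Claude

*Autonomous unpublished manuscript*

Adler, Karp and Shamir showed that a lexicographic Simplex variant solves a strongly nondegenerate $m\times d$ linear program, $d\le m$, in $O(d^2)$ expected pivots when the senses of the inequalities are independent fair coins. We ask how far this hypothesis can be relaxed for the same variant and worst-case strongly nondegenerate data. If the senses are fair and $(2d+4)$-wise independent, the expectation is at most $8d(d+1)$ for every $m$. For every fixed $\eta>0$, it can be exponential in $d$ under $(2-\eta)d$-wise independence. If each sense has bias at most $\delta\le 1/2$ given all the others, the worst case is $\exp(\Theta(\delta d))$, up to polynomial factors. Independent senses tolerate more: the quadratic bound survives biases of order $d^{-1/2}$.

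## 1. INTRODUCTION

Many variants of the Simplex method need exponentially many pivots in the worst case (Klee and Minty, 1972), including the parametric ones (Murty, 1980; Goldfarb, 1983; Amenta and Ziegler, 1999). One explanation of their usual efficiency is the sign-invariant model, in which the hyperplanes are arbitrary and only the sense of each inequality is random. Adler (1983) and Haimovich (1983) proved that a parametric path then has linear average length. Adler, Karp and Shamir (1987), Adler and Megiddo (1985) and Todd (1986) obtained quadratic bounds for a complete algorithm. With $d$ variables and $m\ge d$ matrix constraints, the bound of Adler, Karp and Shamir is $2(d+1)^2$. Much later work concerns smoothed analysis, where the coefficients receive independent continuous noise (Spielman and Teng, 2004; Bach and Huiberts, 2025).

The quadratic bound does not depend on $m$, but its hypothesis does: all $n=m+d$ senses must be mutually independent and exactly fair. How much of this randomness is needed? Such questions have been studied for the internal coins of randomized algorithms (Karloff and Raghavan, 1993; Mulmuley, 1996). We know of no published treatment of limited independence for the present model.

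Our main result is that the order of independence needed is asymptotically $2d$, whatever $m$ is. Order $2d+4$ preserves the quadratic bound, and order $2d-h$ permits $\exp(\Omega(h^2/d))$ expected pivots, up to a polynomial factor. For $m=d$ this exponent has the right order. Thus a square problem can be exponentially hard on average for this variant even though any 99 percent of its senses are independent and fair.

We also consider bias. For dependent senses, the expectation is guaranteed to be polynomial exactly when the conditional biases are $O((\log d)/d)$. For independent senses the exponent involves only the squares of the biases. This gain comes from the geometry of linear programs, since a direct comparison of densities gives only first powers.

No single bad instance can establish the threshold for $m=d$. By the Upper Bound Theorem an instance takes $O(2^{0.7n})$ pivots, while $d$-wise independence already limits its probability to $O(2^{-0.81n})$. We need exponentially many bad instances on the same hyperplanes. We construct an arrangement whose hyperplanes come in groups of four, such that *every* vertex lies on the parametric path of a cell having an even number of reversed inequalities in each group. Its scaling of entries is in the spirit of Lawrence and Weinberg (1981).

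## 2. PRELIMINARIES

The data are $A\in R^{m\times d}$, $b\in R^m$ and $c\in R^d$. When $m<d$ the dual is solved instead, so we take $d\le m$. We also assume $d\ge4$. Write $[r]=\{1,\dots,r\}$ and

$$\ell_j(x)=x_j\quad(j\in[d]),\qquad \ell_{d+i}(x)=A_{i\cdot}x-b_i\quad(i\in[m]).$$

Let $a_j$ be the gradient of $\ell_j$, and put $a_{n+1}=c$. A sign vector $\sigma\in\{\pm1\}^n$ determines the *instance*

$$\min c^Tx\quad\text{s.t.}\quad \sigma_j\ell_j(x)\ge0,\quad j\in[n].$$

The data are *strongly nondegenerate* if any $d$ of $a_1,\dots,a_{n+1}$ are linearly independent and no $d+1$ of the $\ell_j$ have a common zero. This is the condition of Adler *et al.* (1987). It holds on a dense set of data.

A *$(\kappa,\nu)$-configuration* is a family of $\kappa+\nu$ linear forms on a space of dimension $\kappa+1$, any $\kappa+1$ or fewer of which are independent. Each set of $\kappa$ forms vanishes on a line. The two halves of such a line are *rays* of the configuration. On each ray the other $\nu$ forms are nonzero.

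We write $V(N,j)=\sum_{i\le j}\binom Ni$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ in the theorems are absolute.

## 3. THE ALGORITHM

We recall the Parametric Constraint-By-Constraint algorithm with the lexicographic start of Adler *et al.* (1987). Let

$$X^{(k)}=\{x:\sigma_j\ell_j(x)\ge0,\ j\le d+k\},\qquad e_\sigma=\sum_{j\le d}\varepsilon^j\sigma_ja_j,$$

where $\varepsilon>0$ is sufficiently small for the given data. The origin minimizes $e_\sigma^Tx$ on $X^{(0)}$.

*Stage $k+1$* ($0\le k<m$). Start at the minimizer of $e_\sigma^Tx$ on $X^{(k)}$. As $\theta$ grows from $0$, follow the minimizers of $(e_\sigma-\theta\sigma_{d+k+1}a_{d+k+1})^Tx$ on $X^{(k)}$, until constraint $d+k+1$ holds. If it never holds, the instance is infeasible.

*Stage $m+1$.* Follow the minimizers of $(e_\sigma+\theta c)^Tx$ on $X^{(m)}$ to an optimum or an unbounded edge.

A *pivot* is a move from a vertex along an edge. Let $T=T(\sigma)$ be the total number of pivots.

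## 4. THE PROBABILISTIC MODELS

In all statements the data are fixed and strongly nondegenerate, $4\le d\le m$, and only $\sigma$ is random. Each lower bound holds for every such pair $m,d$.

The signs are *$K$-wise independent* if any $K$ of them are independent and fair.

**THEOREM 1.** *Let $h$ be an integer with $0\le h\le2d$.*

(a) *If the signs are $(2d+4)$-wise independent, then $ET\le8d(d+1)$.*

(b) *There are data and $(2d-h)$-wise independent signs with*
$$ET+1=\Omega\big(d^{-1/2}\,2^{h^2/(40d)}\big).$$

(c) *If $m=d$ and the signs are $(2d-h)$-wise independent, then $ET\le O(d^2)\exp(O(h^2/d))$.*

If $n<2d+4$, the hypothesis of (a) means full independence. By (b) and (c), for $m=d$ a polynomial bound is guaranteed exactly when $h=O(\sqrt{d\log d})$.

The signs are *$\delta$-fair* if the conditional mean of each, given all the others, lies in $[-\delta,\delta]$. This is a strong form of the condition of Santha and Vazirani (1986).

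**THEOREM 2.** *Let $0\le\delta<1$.*

(a) *If the signs are $\delta$-fair, then $ET\le4d(d+1)\big(\frac{1+\delta}{1-\delta}\big)^{d+1}$.*

(b) *There are data and $\delta$-fair signs with $ET+1=\Omega\big(d^{-1/2}(1+\delta)^{d/2}\big)$.*

In the third model the signs are independent, with means $\delta_j$.

**THEOREM 3.** *For independent signs the following hold.*

(a) *If $|\delta_j|\le\delta\le1/10$ for all $j$, then $ET=O(d^2e^{4\delta^2d})$.*

(b) *If $\sum_j\delta_j^2\le\Delta$, then $ET=O(d^3e^{3\Delta})$.*

(c) *For $0\le\Delta\le d$ there are data and means with $\sum_j\delta_j^2\le\Delta$ and $ET+1=\Omega(d^{-1/2}2^{\Delta/4})$.*

## 5. ANALYSIS: UPPER BOUNDS

We first recast the classification of bases by type, due to Adler *et al.* (1987), so that it applies to any distribution.

Fix $1\le t\le d$ and $0\le k\le m$. Put $r=d-t$ and $I=\{r+1,\dots,d+k\}$, so $|I|=t+k$. A *candidate* is a pair $(U,i)$ with $U\subset I$, $|U|=t$ and $i\in U$, such that $U'=U\setminus\{i\}$ does not contain $r+1$. Let $v_U$ be the common zero of the $\ell_j$, $j\in[r]\cup U$. Expand $a_{r+1}$ in the basis

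$$\{a_j:j\in[r]\cup U'\}\cup\{a_{d+k+1}\},\tag{1}$$

and let $\eta_j$ be the coefficient of $a_j$. By nondegeneracy no coefficient vanishes. The candidate is *active* if

- $\sigma_j=\operatorname{sign}\ell_j(v_U)$ for all $j\in I\setminus U$, and
- $(\sigma_j)_{j\in U'}=\pm(\operatorname{sign}\eta_j)_{j\in U'}$.

Let $Z_{t,k}$ be the expected number of active candidates.

**LEMMA 1.** $ET\le\sum_{t,k}Z_{t,k}$.

*Proof.* A pivot of stage $k+1$ leaves a vertex of $X^{(k)}$, with tight set $S$, by releasing some $i\in S$. Let $r$ be maximal with $[r]\subset S\setminus\{i\}$, and put $U=S\setminus[r]$. Distinct pivots give distinct candidates. The first condition holds because the vertex is feasible.

The edge traversed is optimal for $e_\sigma$ plus a multiple of $a_{d+k+1}$. Hence the coefficients $y_j$ of $e_\sigma$ in the basis (1) satisfy $\sigma_jy_j\ge0$ for $j\in U'$. For these $j$ we have $y_j=\varepsilon^{r+1}\sigma_{r+1}\eta_j+O(\varepsilon^{r+2})$, which gives the second condition. ∎

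Let $\pi_N$ be the largest probability of any assignment of values to any $N$ signs. A candidate is active for at most four assignments on $I$. Therefore

$$Z_{t,k}\le4t\binom Nt\pi_N,\qquad N=t+k.\tag{2}$$

*Proof of Theorem 2(a).* Put $q=(1+\delta)/2$ and $p=1-q$. Then $\pi_N\le q^N$, and

$$\sum_N\binom Ntq^N=q^t/p^{t+1}\le2(q/p)^{d+1}.$$

Now sum (2) over $t$. ∎

In particular, independent fair signs give $ET\le4d(d+1)$.

*Proof of Theorem 1(a) and (c).* We use the classical bound

$$\pi_N\le1/V(N,j)\quad\text{for $2j$-wise independent signs}\tag{3}$$

(Rao, 1947; see also Peled *et al.*, 2011). To see it, fix an assignment $\tau$ to $N$ signs and let $\varphi(\sigma)=\sum_{|J|\le j}\prod_{i\in J}\sigma_i\tau_i$, where $J$ ranges over subsets of those signs. Both $E\varphi^2$ and $\varphi(\tau)$ equal $V(N,j)$, and (3) follows.

In (a), the terms of (2) with $N\le2d+4$ have $\pi_N=2^{-N}$ and contribute at most $4d(d+1)$. For larger $N$, comparison of $\binom Ni$ with $\binom N{i+2}$ gives

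$$\frac{V(N,d)}{V(N,d+2)}\le\frac{(d+1)(d+2)}{(N-d)(N-d-1)}.$$

So the remaining terms contribute at most

$$4d\sum_{N\ge2d+5}\frac{V(N,d)}{V(N,d+2)}\le\frac{4d(d+1)(d+2)}{d+4}\le4d(d+1).$$

In (c), the density of $\sigma$ with respect to the uniform distribution is at most $4^d/V(2d,d-\lceil h/2\rceil)$, by (3). The standard lower bound on binomial tails shows that this is $O(1)\exp(O(h^2/d))$. ∎

### Independent Biased Signs

Suppose now that the signs are independent. Consider a configuration whose forms $f_j$ are indexed by constraints. Define the *weight* of a ray as the probability that $\sigma_j=\operatorname{sign}f_j$ for all forms that are nonzero on it. Let $R$ be the sum of the squared weights of all rays.

Two configurations belong to the pair $(t,k)$. The *primal* one consists of the $\ell_j$, $j\in I$, restricted to $x_1=\dots=x_r=0$ and homogenized. It is a $(t,k)$-configuration, and the points $v_U$ give distinct rays.

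For $t\ge2$, the *dual* one consists of the coordinates on the space

$$\Big\{y\in R^{I\setminus\{r+1\}}:\ \sum_jy_ja_j\in\operatorname{span}(a_1,\dots,a_{r+1},a_{d+k+1})\Big\}.$$

By nondegeneracy this space has dimension $k+1$, and its nonzero vectors have at least $t-1$ nonzero entries. So we have a $(k,t-1)$-configuration. Each $U'$ gives its own pair of rays $\pm(\eta_j)_{j\in U'}$. For $t=1$ take any $(k,0)$-configuration; its two rays have weight one.

A candidate is active with probability at most the weight of its primal ray times the sum of the weights of its two dual rays. Each $U$ occurs in at most $t$ candidates, and each $U'$ in at most $k+1$. The Cauchy–Schwarz inequality gives

$$Z_{t,k}^2\le2t(k+1)\,R_{\rm primal}\,R_{\rm dual}.\tag{4}$$

We bound $R$ in two ways. The first reverses an objective function, as in the proof of the Upper Bound Theorem (McMullen, 1970).

**LEMMA 2.** *If all $|\delta_j|\le1/2$ and $\sum\delta_j^2\le\Delta$, then a $(\kappa,\nu)$-configuration has $R\le2^{\kappa-\nu+1}e^{3\Delta}$.*

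*Proof.* Cut the configuration by a generic affine hyperplane. It meets one ray of each opposite pair, in a vertex of a simple arrangement. Fix a generic linear objective on this hyperplane. Assign to each vertex the sign vector consisting of the signs of its $\nu$ nonzero forms and the signs of the Lagrange multipliers of its $\kappa$ vanishing forms. The vertex is the unique minimizer in the cell with these signs, so the assignment is injective.

Put $w_j(\pm1)=(1\pm\delta_j)^2/4$. By injectivity, the sum over the vertices of $\prod_jw_j$, evaluated at the assigned signs, is at most $\prod_j(1+\delta_j^2)/2$. The same holds for the opposite objective, which reverses exactly the multipliers.

Average the two inequalities and apply the arithmetic–geometric mean inequality at each vertex. Each vanishing form then contributes $\sqrt{w_j(1)w_j(-1)}=(1-\delta_j^2)/4$. Hence the squared weights of these rays sum to at most

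$$4^\kappa2^{-\kappa-\nu}\prod_j\frac{1+\delta_j^2}{1-\delta_j^2}\le2^{\kappa-\nu}e^{3\Delta}.$$

The opposite hyperplane accounts for the other rays. ∎

*Proof of Theorem 3(b).* A sign with $|\delta_j|>1/2$ may be replaced by a fair one at the cost of a factor $2\le e^{3\delta_j^2}$. So assume all $|\delta_j|\le1/2$. By (4) and Lemma 2,

$$Z_{t,k}\le4\sqrt{t(k+1)}\,e^{3\Delta}.$$

The terms with $k<19t$ therefore total $O(d^3e^{3\Delta})$.

For $k\ge19t$ we have $\binom Nt\le(eN/t)^t\le e^{N/5}$. Since $|\delta_j|\le1/10+3\delta_j^2$, we also have $\pi_N\le2^{-N}e^{N/10+3\Delta}$. By (2), $Z_{t,k}\le4te^{3\Delta-N/3}$, and these terms total $O(e^{3\Delta})$. ∎

The second bound combines the Upper Bound Theorem with the sampling method of Clarkson and Shor (1989); compare Wagner (2006). With $p,q$ as above, let

$$G(z)=\sqrt{(1-q^2z)(1-p^2z)},\qquad 0\le z<q^{-2}.$$

**LEMMA 3.** *Suppose all $\delta_j=\pm\delta$, where $0<\delta<1$. There are numbers $W_{\kappa,\nu}$ such that every $(\kappa,\nu)$-configuration has $R\le W_{\kappa,\nu}$, and*

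$$\sum_\nu W_{\kappa,\nu}z^\nu\le2G(z)^{-\kappa-2}.$$

*Proof.* Negate forms so that all means are $\delta$. Let $W_{\kappa,\nu}$ be the value of $R$ for the *cyclic* configuration, which evaluates polynomials of degree at most $\kappa$ at $\kappa+\nu$ distinct real points.

Keep each form independently with probability $\lambda=1-p^2/q^2$. The expected number of rays of the sample on which no sampled form is negative is $\lambda^\kappa q^{-2\nu}R$. For samples of at most $\kappa$ forms, this number does not depend on the configuration. For larger samples it is zero or the number of vertices of a simple $\kappa$-polytope. By the Upper Bound Theorem, polars of cyclic polytopes maximize the number of vertices for a given dimension and bound on the number of facets. Hence $R\le W_{\kappa,\nu}$.

A ray of the cyclic configuration is a polynomial whose sign alternates over the $\kappa+1$ intervals cut out by its roots. With $\alpha=1-q^2z$ and $\beta=1-p^2z$, the generating function is therefore

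$$\alpha^{-\lceil(\kappa+1)/2\rceil}\beta^{-\lfloor(\kappa+1)/2\rfloor}+\alpha^{-\lfloor(\kappa+1)/2\rfloor}\beta^{-\lceil(\kappa+1)/2\rceil}\le2(\alpha\beta)^{-(\kappa+2)/2}.\qquad∎$$

*Proof of Theorem 3(a).* Assume $\delta>0$. The distribution is a mixture of product distributions with means $\pm\delta$, so we may suppose that Lemma 3 applies. We have

$$4G(z)^2=\big(2-(1+\delta^2)z/2\big)^2-\delta^2z^2,$$

and in particular $4G(2)^2=1-6\delta^2+\delta^4$. Put $z_0=1/G(2)$. For $\delta\le1/10$ we obtain $2\le z_0\le2(1+3.2\delta^2)$, and then $4G(z_0)^2\ge1-13\delta^2\ge e^{-16\delta^2}$.

Let $z=z_0(1+1/(10d))$ and $\gamma=G(z)$. Then $z\le2.28$. On $[2,2.28]$ we have $0.3\le G\le1/2$, and $\log G$ has bounded derivative. Hence $(2\gamma)^{-d}=O(e^{8\delta^2d})$.

By Lemma 1, (4) and Cauchy–Schwarz, $(ET)^2\le2\Sigma_1\Sigma_2$, where

$$\Sigma_1=\sum_{t\le d}\sum_kt\gamma^tz^kW_{t,k}\le2\gamma^{-2}\sum_{t\le d}t=O(d^2),$$

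$$\Sigma_2=\sum_{t\le d}\sum_k(k+1)\gamma^{-t}z^{-k}W_{k,t-1}\le\frac{4(2\gamma)^{-d}}{G(2)^2}\sum_k\frac{k+1}{(zG(2))^k}.$$

The last step uses $\gamma^{-t}\le2^t(2\gamma)^{-d}$. Since $zG(2)=1+1/(10d)$, the final sum equals $(10d+1)^2$. Thus $(ET)^2=O(d^4e^{8\delta^2d})$. ∎

## 6. ANALYSIS: LOWER BOUNDS

All three lower bounds use the same data. Put $s=\lfloor(d-1)/2\rfloor$, so that $4s$ is $2d-2$ or $2d-4$.

**THEOREM 4.** *There are strongly nondegenerate data and disjoint four-element sets $Q_1,\dots,Q_s\subset[n]$ with the following property. Let $\chi_u=\prod_{j\in Q_u}\sigma_j$, and let $\mathcal E$ be the set of $\sigma$ with $\chi_1=\dots=\chi_s=1$. Then*

$$2^{-n}\sum_{\sigma\in\mathcal E}(T(\sigma)+1)=\Omega(d^{-1/2}).$$

Thus an event of probability $2^{-s}$ carries an inverse polynomial share of the expectation. We derive the consequences first and prove the theorem afterwards. If a distribution has density at least $\Lambda$ on $\mathcal E$, with respect to the uniform distribution, then

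$$ET+1=\Omega(\Lambda d^{-1/2}).\tag{5}$$

*Proof of Theorem 2(b).* The density $\prod_u(1+\delta\chi_u)$ is $\delta$-fair and equals $(1+\delta)^s$ on $\mathcal E$. ∎

*Proof of Theorem 3(c).* Let $j=\lfloor\Delta/4\rfloor\le s$. The density $\prod_{u\le j}(1+\chi_u)$ equals $2^j$ on $\mathcal E$. It is a mixture of distributions in which $4j$ signs are fixed and the rest are independent and fair. One of them satisfies (5) with $\Lambda=2^j$. ∎

Limited independence requires a polynomial of a kind known from approximate inclusion–exclusion and quantum search (Kahn *et al.*, 1996; Buhrman *et al.*, 1999). We include a proof.

**LEMMA 4.** *Let $1\le\nu\le s$ and $\tau=\lfloor\nu^2/(5s)\rfloor$. There is a polynomial $P$ of degree at most $\nu$ with $P(0)=2^\tau$ and $|P(w)|\le1$ for $w=1,\dots,s$.*

*Proof.* The rescaled Chebyshev polynomial $C(w)=\cos(\nu\arccos(1-2w/s))$ has $C(0)=1$ and $|C|\le1$ on $[0,s]$. Its zeros satisfy

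$$w_j=s\sin^2\frac{(2j-1)\pi}{4\nu}\le\frac{s\pi^2j^2}{4\nu^2}\le\frac j2\qquad(j\le\tau).$$

Put

$$P(w)=2^\tau C(w)\prod_{j\le\tau}\frac{1-w/j}{1-w/w_j}.$$

This polynomial vanishes at $1,\dots,\tau$. For $w>\tau$ each quotient has absolute value at most $w_j/j\le1/2$. ∎

*Proof of Theorem 1(b).* For $h\le16$ use the uniform distribution. Otherwise apply Lemma 4 with $\nu=\lceil h/4\rceil-2$. Then $4(s-\nu)>2d-h$ and $\tau\ge h^2/(40d)-2$. Let $w=\sum_u(1-\chi_u)/2$ and define

$$\mu(\sigma)=1+\chi_1\cdots\chi_s\,P(w).$$

This function is nonnegative, and it exceeds $2^\tau$ on $\mathcal E$. Moreover, $\mu-1$ is a linear combination of products of at least $s-\nu$ distinct $\chi_u$. Each of these is a product of more than $2d-h$ distinct signs. Hence $\mu$ is a probability density, and under it every nonempty product of at most $2d-h$ distinct signs has mean zero. This is $(2d-h)$-wise independence. Apply (5). ∎

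### The Arrangement

For $j\in[2s]$, $e=\pm1$ and $0\le l\le d+1$, define

$$F_{(j,e),l}=\omega^{jl}\,e^l\,\gamma_j(l),\qquad \gamma_j(l)=\begin{cases}1&j\text{ odd},\\(-1)^{\lfloor l/2\rfloor}&j\text{ even},\end{cases}$$

where $\omega$ is large. Note that $\gamma_j(l+2)=(-1)^{j+1}\gamma_j(l)$. Each row $i=(j,e)$ defines an affine function on $R^d$,

$$f_i(\xi)=F_{i,0}+\sum_{l=1}^dF_{i,l}\,\xi_l.$$

Column $d+1$ is used only in the proof. The rows $(j,\pm1)$ form *pair $j$*, and pairs $2u-1$ and $2u$ form $Q_u$.

**LEMMA 5.** *For sufficiently large $\omega$, every set $S$ of $d$ rows has the following properties.*

(i) *The $f_i$, $i\in S$, have a unique common zero $\xi^S$, and no other $f_i$ vanishes there.*

(ii) *There are nonzero numbers $y_i$, $i\in S$, and a real $\theta$ such that $\sum_{i\in S}y_if_i(\xi)=\text{const}+\theta\xi_1-\xi_2$.*

(iii) *Put $\sigma^S_i=\operatorname{sign}y_i$ for $i\in S$ and $\sigma^S_i=\operatorname{sign}f_i(\xi^S)$ otherwise. Then $\prod_{i\in Q_u}\sigma_i^S=1$ for every $u$.*

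*Proof.* For a list $L$ of distinct rows, sorted by $j$, let $D_a(L)$ be the minor of $F$ with rows $L$ and columns $a,\dots,a+|L|-1$. It is a polynomial in $\omega$. By the rearrangement inequality, the terms of highest degree are those that give earlier columns to earlier pairs. The leading coefficient is therefore a product of diagonal blocks, one for each pair met by $L$. A block starting in column $l$ has determinant

$$e^l\gamma_j(l)\quad\text{for the single row }(j,e),\tag{6}$$

$$-2e(-1)^l\gamma_j(l)\gamma_j(l+1)\quad\text{for the rows }(j,e),(j,-e).\tag{7}$$

These are nonzero. For large $\omega$, each $D_a(L)$ thus has the sign of the product of its blocks.

In particular $D_1(S)\ne0$, so $\xi^S$ exists and is unique. If $i\notin S$ is inserted into the sorted list after $\rho$ rows of $S$, then

$$f_i(\xi^S)=(-1)^\rho D_0(S+i)/D_1(S)\ne0.\tag{8}$$

This proves (i). If $i\in S$ is preceded by $\rho$ rows of $S$, define

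$$y_i=-(-1)^\rho D_3(S-i)/D_2(S)\ne0.\tag{9}$$

Cofactor expansion shows that $\sum_{i\in S}y_iF_{i,l}$ is $-1$ for $l=2$ and $0$ for $3\le l\le d+1$. This proves (ii).

For (iii), let $\rho_j$ be the number of rows of $S$ in pairs $1,\dots,j$, and let $\psi_j=\sigma^S_{(j,1)}\sigma^S_{(j,-1)}$. We claim that

$$\psi_j=(-1)^{\rho_j}\ \text{ for odd }j,\qquad \psi_j=(-1)^{\rho_{j-1}}\ \text{ for even }j.\tag{10}$$

This suffices, since $\psi_{2u-1}$ and $\psi_{2u}$ then both equal $(-1)^{\rho_{2u-1}}$. Write $l=\rho_{j-1}$.

*Case 1. Neither row of pair $j$ is in $S$.* The two numerators in (8) differ only in a block (6) in column $l$. So $\psi_j=(-1)^l$, and $\rho_j=l$.

*Case 2. Both rows are in $S$.* Their position signs in (9) are opposite, and the numerators differ only in a block (6) in column $l+3$. So $\psi_j=-(-1)^{l+3}=(-1)^l$, and $\rho_j=l+2$.

*Case 3. $i=(j,e)\in S$ and $i'=(j,-e)\notin S$.* Insert $i'$ directly after $i$. By (8) and (9),

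$$\psi_j=\operatorname{sign}\frac{D_0(S+i')\,D_3(S-i)}{D_1(S)\,D_2(S)}.\tag{11}$$

Consider another pair $j'$ that meets $S$. Let $B(a)$ be the sign of its block when that block starts in column $\rho_{j'-1}+a$. This pair contributes $B(1)B(2)$ to the denominator of (11). To the numerator it contributes $B(1)B(2)$ if $j'>j$, and $B(0)B(3)$ if $j'<j$. Shifting a block by two columns multiplies it by a sign that does not depend on where it starts. Hence $B(0)B(3)=B(2)B(1)$, and the pair cancels in both cases.

Pair $j$ itself contributes (7) to the numerator. To the denominator it contributes

$$e^{2l+3}\gamma_j(l+1)\gamma_j(l+2)=(-1)^{j+1}e\,\gamma_j(l)\gamma_j(l+1).$$

Thus $\psi_j=(-1)^{l+j}$. Since $\rho_j=l+1$, this is (10). ∎

### Proof of Theorem 4

By Lemma 5, $\xi^S$ is the unique minimizer of $\theta\xi_1-\xi_2$ on the cell $\{\xi:\sigma_i^Sf_i(\xi)\ge0\text{ for all }i\}$, and all its multipliers are nonzero. This remains true under a small change of $\theta$, so we may assume $\theta\ne0$. Choose $g=\xi_1$ or $g=-\xi_1$ according to the more frequent sign of $\theta$. For at least half of the sets $S$, which we call *good*, $\xi^S$ then minimizes $g-\theta_S\xi_2$ on its cell for some $\theta_S>0$, again with nonzero multipliers.

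Put $\ell_1=M+g$ and $\ell_{2d}=\xi_2-M$, with $M$ so large that $\ell_1>0>\ell_{2d}$ at every $\xi^S$. Let $\ell_2,\dots,\ell_{2d-1}$ be the $4s$ functions $f_i$, together with two copies of $\ell_1$ if $d$ is even. Order them so that $\ell_1,\dots,\ell_d$ have independent gradients, and use these $d$ functions as the coordinates $x_1,\dots,x_d$. Choose $c$ and any constraints beyond $2d$ arbitrarily.

For a good $S$, consider any $\sigma$ that agrees with $\sigma^S$ on the $f_i$ and is $+1$ on the other constraints among the first $2d$. There are $2^{n-2d}$ such vectors, and all lie in $\mathcal E$. For each of them:

- the vertex defined by $S$ strictly satisfies the other constraints of $X^{(d-1)}$;
- it strictly violates constraint $2d$;
- its multipliers for the objective $x_1-\theta_S\ell_{2d}$ strictly have the signs required for optimality.

These are finitely many open conditions. Perturb $(A,b,c)$ to strongly nondegenerate data while preserving them.

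Since $X^{(d-1)}$ is nonempty, the algorithm reaches stage $d$. We have $e_\sigma^Tx/\varepsilon\to x_1$ as $\varepsilon\to0$. So for small $\varepsilon$, the vertex defined by $S$ is the unique minimizer for that stage at the parameter $\varepsilon\theta_S$. The function $\ell_{2d}$ does not decrease along the path and is negative at this vertex. Hence the stage does not stop before reaching it.

Distinct sets $S$ give distinct vertices. Therefore $T(\sigma)+1$ is at least the number of good sets associated with $\sigma$, and

$$2^{-n}\sum_{\sigma\in\mathcal E}(T(\sigma)+1)\ge\frac12\binom{4s}{d}2^{-2d}=\Omega(d^{-1/2}).\qquad∎$$

## 7. CONCLUDING REMARKS

1. There are $(2d+4)$-wise independent distributions generated by $O(d\log m)$ random bits (Alon *et al.*, 1986). By Theorem 1(a), this many bits suffice for a quadratic bound on all strongly nondegenerate data, in place of $m+d$.

2. For $m=d$, Theorem 1 locates the transition at $2d-\Theta(\sqrt{d\log d})$. For larger $m$ it lies between that value and $2d+4$. We have not determined the lower-order term there.

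3. Theorem 3(b) has the right exponent as a function of $\sum\delta_j^2$, but we do not know whether Theorem 3(a) is sharp for biases of equal size. Choose $\tau$ uniformly from $\mathcal E$ and give the signs the means $\delta\tau_j$. The resulting mixture has density $\prod_u(1+\delta^4\chi_u)$, so some $\tau$ yields $ET+1=\Omega(d^{-1/2}(1+\delta^4)^s)$. The largest common bias that guarantees a polynomial bound thus has order between $((\log d)/d)^{1/2}$ and $((\log d)/d)^{1/4}$.

4. The lower bounds concern this variant, with the constraints processed in the order given. They make no claim about other pivot rules or about a random order of the constraints.

## REFERENCES

ADLER, I. (1983), "The Expected Number of Pivots Needed to Solve Parametric Linear Programs and the Efficiency of the Self-Dual Simplex Method," working paper, University of California, Berkeley.

ADLER, I., KARP, R. M., AND SHAMIR, R. (1987), A simplex variant solving an $m\times d$ linear program in $O(\min(m^2,d^2))$ expected number of pivot steps, *J. Complexity* **3**, 372–387.

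ADLER, I., AND MEGIDDO, N. (1985), A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension, *J. ACM* **32**, 871–895.

ALON, N., BABAI, L., AND ITAI, A. (1986), A fast and simple randomized parallel algorithm for the maximal independent set problem, *J. Algorithms* **7**, 567–583.

AMENTA, N., AND ZIEGLER, G. M. (1999), Deformed products and maximal shadows of polytopes, *Contemp. Math.* **223**, 57–90.

BACH, E., AND HUIBERTS, S. (2025), Optimal smoothed analysis of the simplex method, arXiv:2504.04197.

BUHRMAN, H., CLEVE, R., DE WOLF, R., AND ZALKA, C. (1999), Bounds for small-error and zero-error quantum algorithms, *in* "Proc. 40th FOCS," pp. 358–368.

CLARKSON, K. L., AND SHOR, P. W. (1989), Applications of random sampling in computational geometry, II, *Discrete Comput. Geom.* **4**, 387–421.

GOLDFARB, D. (1983), "Worst Case Complexity of the Shadow Vertex Simplex Algorithm," report, Columbia University.

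HAIMOVICH, M. (1983), "The Simplex Algorithm Is Very Good!," report, Columbia University.

KAHN, J., LINIAL, N., AND SAMORODNITSKY, A. (1996), Inclusion–exclusion: Exact and approximate, *Combinatorica* **16**, 465–477.

KARLOFF, H. J., AND RAGHAVAN, P. (1993), Randomized algorithms and pseudorandom numbers, *J. ACM* **40**, 454–476.

KLEE, V., AND MINTY, G. J. (1972), How good is the simplex algorithm? *in* "Inequalities III," pp. 159–175, Academic Press, New York.

LAWRENCE, J., AND WEINBERG, L. (1981), Unions of oriented matroids, *Linear Algebra Appl.* **41**, 183–200.

MCMULLEN, P. (1970), The maximum numbers of faces of a convex polytope, *Mathematika* **17**, 179–184.

MULMULEY, K. (1996), Randomized geometric algorithms and pseudorandom generators, *Algorithmica* **16**, 450–463.

MURTY, K. G. (1980), Computational complexity of parametric linear programming, *Math. Programming* **19**, 213–219.

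PELED, R., YADIN, A., AND YEHUDAYOFF, A. (2011), The maximal probability that $k$-wise independent bits are all 1, *Random Structures Algorithms* **38**, 502–525.

RAO, C. R. (1947), Factorial experiments derivable from combinatorial arrangements of arrays, *J. Roy. Statist. Soc. Suppl.* **9**, 128–139.

SANTHA, M., AND VAZIRANI, U. V. (1986), Generating quasi-random sequences from semi-random sources, *J. Comput. System Sci.* **33**, 75–87.

SPIELMAN, D. A., AND TENG, S.-H. (2004), Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time, *J. ACM* **51**, 385–463.

TODD, M. J. (1986), Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems, *Math. Programming* **35**, 173–192.

WAGNER, U. (2006), On a geometric generalization of the Upper Bound Theorem, *in* "Proc. 47th FOCS," pp. 635–645.
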